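# TomoPIV meets Colour: Which Cameras Let Linear Programming Reach a Constant Particle Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the noise-free reconstruction, by linear programming, of randomly placed particles in a $d\times d\times d$ volume. The volume is seen along a fixed number $\ell\ge3$ of lattice directions, no three of them coplanar. Each pixel of camera $s$ records a fixed number $r_s$ of weighted sums along its ray, called channels. All weights and the linear objective may be designed freely before the particles are placed.

We prove a dichotomy. If two cameras have at least three channels, an arbitrarily small perturbation of the unit weights recovers order $d^2$ particles with high probability. In all other cases there is a $\gamma>0$ such that every design fails with high probability from $d^{2-\gamma}$ particles on. If all cameras have two channels, the optimal exponent lies between $2-2^{1-\ell}$ and $2-2^{-\ell}/(\ell-1)$, hence between $7/4$ and $31/16$ for three cameras.

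**AMS Subject Classifications:** 65F22, 68U10, 90C05, 60C05

**Keywords:** compressed sensing, TomoPIV, sparse measurement matrices, nonnegative solutions, weak neighborliness

## 1 Introduction

### 1.1 TomoPIV

Tomographic Particle Image Velocimetry (TomoPIV) locates tracer particles in a fluid from a handful of camera images. Its resolution grows with the number $k$ of particles that can be reconstructed. A volume of $d^3$ voxels yields $O(d^2)$ measurements, so the most one can hope for is a constant number of particles per pixel.

Petra and Schnörr [10, 11] analysed three orthogonal cameras from the viewpoint of compressed sensing. They observed that a slight random perturbation of the nonzero matrix entries roughly triples the number of particles recovered by linear programming. This turns reconstruction into a design problem. The optics fixes which voxels a pixel sees, but the weights can be changed. *For which sensors can some choice of weights make linear programming work at a constant particle density?*

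We answer this question for cameras with any fixed numbers of channels per pixel. A channel may be a colour band under position-dependent illumination, as in Rainbow PIV [15], or one of several detectors sharing a line of sight.

### 1.2 Compressed Sensing

Recovery of most sparse nonnegative vectors is weak neighborliness in the sense of Donoho and Tanner [5]. Khajehnejad et al. [7] showed that perturbing a sparse matrix lowers the expansion needed for recovery to a Hall-type condition. The average case analysis in [11] treats one channel, with unit or randomly perturbed weights.

The usual lower bounds in compressed sensing assume stable recovery [4] or a restricted isometry [9]. They do not apply to exact recovery with arbitrary weights, which may be very badly conditioned. Counting equations does not settle our question either. As we shall see, three cameras with $(3,3,1)$ channels reach a constant density, while three cameras with $(1000,2,2)$ channels do not.

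### 1.3 Stylized Problem

Let $V=\{1,\dots,d\}^3$ and $n=d^3$. Fix pairwise non-parallel primitive directions $b_1,\dots,b_\ell\in\mathbb Z^3$ and channel numbers $r_1,\dots,r_\ell\ge1$. The *rays* of camera $s$ are the nonempty intersections of $V$ with lines parallel to $b_s$. We write $e_s(g)$ for the ray of camera $s$ through the voxel $g$. There are $O(d^2)$ rays, each has at most $d$ voxels, and two voxels share at most one ray.

A *design* consists of weights $a_s(g)\in\mathbb R^{r_s}$ and a cost vector $c\in\mathbb R^V$. The measurement on a ray $e$ of camera $s$ is

$$(Ax)_e=\sum_{g\in e}a_s(g)\,x_g\in\mathbb R^{r_s}. \tag{1}$$

A set $P\subset V$ is *recoverable* if every $x^*\ge0$ with support $P$ is the unique solution of

$$\min c^\top x\quad\text{s.t.}\quad Ax=Ax^*,\ x\ge0. \tag{2}$$

The choice $c=\mathbf 1$ gives the linear program of [10], and $c=0$ asks for uniqueness of the nonnegative solution. If $\ell_1$-minimization without sign constraints recovers $x^*\ge0$, then so does (2) with $c=\mathbf 1$.

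Let $P_k$ be a uniformly random $k$-subset of $V$. Call a camera *rich* if it has at least three channels. The directions are in *general position* if $\ell\ge3$ and any three of them are linearly independent.

### 1.4 Contribution and Organization

**Theorem 1.1.** *Let the directions be in general position and let at least two cameras be rich. There is a $\rho>0$, depending only on the directions, with the following property. For every $\varepsilon>0$ there are weights with entries in $[1,1+\varepsilon]$ such that, for $k\le\rho d^2$ and any $c$, the set $P_k$ is recoverable with probability $1-o(1)$. For the three coordinate directions one can take $\rho=1/2$.*

Our main result is the converse, with a polynomial gap.

**Theorem 1.2.** *Let $\ell\ge2$, let at most one camera be rich, and let $\nu$ cameras have exactly two channels. Put $\sigma=2^\nu$ if no camera is rich. Put $\sigma=2^\nu(H+1)^{\nu+1}$ if there is a rich camera with $r$ channels, where $H=H(r)$ is the constant in (T2) of Section 2. Then, for every $0<\gamma<\frac1{(\ell-1)\sigma}$,*

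$$\sup_{A,\,c}\ \max_{d^{2-\gamma}\le k\le n}\ \Pr(P_k\text{ is recoverable})\longrightarrow0\qquad(d\to\infty).$$

*The supremum runs over all designs, with no restriction on signs or magnitudes.*

The exponential dependence on $\nu$ is necessary.

**Theorem 1.3.** *Let the directions be in general position and let all cameras have two channels. There are positive weights such that, for $c=\mathbf 1$ and $k=o(d^{2-2^{1-\ell}})$, the set $P_k$ is recoverable with probability $1-o(1)$. For the three coordinate directions the weights can be taken arbitrarily close to $1$, and the failure probability is at most $k^8/d^{14}$.*

Let $\alpha(r_1,\dots,r_\ell)$ be the supremum of all $a$ such that some sequence of designs recovers $P_{\lfloor d^a\rfloor}$ with probability $1-o(1)$. The columns of a recoverable set are linearly independent, so $\alpha\le2$.

**Corollary 1.4.** *For directions in general position, $\alpha(r_1,\dots,r_\ell)=2$ if and only if at least two cameras are rich. Moreover,*

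$$\frac{2^{-\ell}}{\ell-1}\le2-\alpha(2,\dots,2)\le2\cdot2^{-\ell}.$$

*For three such cameras,*

$$\alpha(1,1,1)\le\tfrac32<\tfrac74\le\alpha(2,2,2)\le\tfrac{31}{16}<\alpha(3,3,1)=2 .$$

Sections 3 and 4 contain the two constructions. The first combines two familiar ideas, the neighborliness of the moment curve [5] and peeling on a sparse graph, see e.g. [12].

Theorem 1.2 is proved in Sections 5 and 6. Section 5 shows that a positive fraction of certain clusters of $\sigma$ particles violates a local form of the optimality conditions of (2). Section 6 shows that a dual certificate for the whole volume would have to satisfy these local conditions almost everywhere. That step borrows the sampling of constraints from Clarkson [3], and the use of a small fingerprint from the container method [2, 14].

### 1.5 Notation

We put $r=\max_s r_s$, and write $y^+,y^-$ for the positive and negative parts of $y$. Rays of different cameras are regarded as different objects. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$. Implied constants may depend on the directions, the channel numbers and $\gamma$, but never on the design.

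## 2 Preliminaries

Considering the feasible directions at $x^*$ shows that $P$ is recoverable if and only if

$$c^\top y>0\quad\text{for all }y\in\ker A\setminus\{0\}\text{ with }y\ge0\text{ outside }P. \tag{3}$$

In particular, subsets of recoverable sets are recoverable.

Call $P$ *separable* if there are $z\in\mathbb R$ and vectors $w_e$, one for each ray, such that

$$M_0(g):=c_g+z+\sum_{s=1}^\ell\langle a_s(g),w_{e_s(g)}\rangle \tag{4}$$

is negative on $P$ and positive outside $P$.

**Lemma 2.1.** *Recoverable sets are separable.*

*Proof.* By strict complementarity [13], (2) has a dual solution whose slack vanishes on $P$ and is positive elsewhere. Add a sufficiently small $z<0$. □

We use three standard facts.

**(T1)** *Weak nets* [1]. For all $r$ and $\eta\in(0,1)$ there is an $R$ with the following property. For every finite nonempty $X\subset\mathbb R^r$, some set $\Theta\subset\operatorname{conv}X$ with $|\Theta|\le R$ meets every convex set that contains at least $\eta|X|$ points of $X$.

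**(T2)** *Random nets* [6]. For every $r$ there is an $H=H(r)$ with the following property. Let $S$ be finite, $a:S\to\mathbb R^r$ and $\varphi:S\to\mathbb R\cup\{\infty\}$. With probability at least $1/2$, a sample of $H$ independent uniform points of $S$ meets all those sets $\{g:\langle a(g),u\rangle\ge\varphi(g)\}$, $u\in\mathbb R^r$, that have at least $|S|/(4r+4)$ elements.

**(T3)** *Sign vectors*, see [8]. A family of $N$ affine functions on $\mathbb R^D$ has at most $(2N+1)^D$ sign vectors.

## 3 Two Rich Cameras

*Proof of Theorem 1.1.* First consider the coordinate directions, with cameras 1 and 2 rich. Put $\tau_g=(g_1+g_2+g_3)/(3d)$. Give these two cameras the channels $1$, $1+\varepsilon\tau_g$ and $1+\varepsilon\tau_g^2$, and set all other weights to $1$. By monotonicity it suffices to treat a set $P$ that contains each voxel independently with probability $p=0.51/d$.

Let $y\in\ker A$ be nonnegative outside $P$, and let $Z=\operatorname{supp}y$. We show that w.h.p. this forces $Z=\emptyset$.

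On a ray $e$ of camera 1 or 2 we have

$$\sum_{g\in e}y_g=0,\qquad\sum_{g\in e}y_g(\tau_g-\tau_t)^2=0\quad\text{for every }t\in e.$$

If $y\ge0$ on $e\setminus\{t\}$ for some $t$, these equations give $y=0$ on $e$. Hence each such ray that meets $Z$ contains at least two points of $Z\cap P$.

Regard the particles in the slice $g_3=l$ as the edges of a bipartite graph on the values of $g_1$ and $g_2$. Let $I_l,J_l$ be the vertex classes of its 2-core, the largest subgraph of minimum degree at least two. Then the part of $Z$ in this slice lies in $I_l\times J_l$.

If $\max(|I_l|,|J_l|)=a$, there are two $a$-sets of vertices such that every vertex of the first has two neighbours in the second. This has probability at most

$$2\binom da^2\Big(\frac{a^2p^2}2\Big)^a\le2\Big(\frac{0.51^2\,\mathrm e^2}{2}\Big)^a\le2\cdot0.97^a .$$

So w.h.p. all $I_l,J_l$ have size at most $b=d^{1/8}$. Condition on such sizes. By symmetry, the sets are then independent and uniformly distributed.

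Any ray that meets $Z$ meets it at least twice. If $Z\ne\emptyset$, there are therefore a slice $l$ and two points $(i,j)\ne(i',j)$ of $I_l\times J_l$ such that

$$(i,j)\in I_{l'}\times J_{l'},\qquad(i',j)\in I_{l''}\times J_{l''}\qquad\text{for some }l',l''\ne l.$$

Distinguishing $l'\ne l''$ from $l'=l''$, we bound the probability of this event by

$$d\,b^3\big(d^2(b/d)^4+d\,(b/d)^3\big)\le2b^7/d=o(1).$$

For general directions, use two rich cameras and a third one. The adjugate of the matrix formed by their directions embeds $V$ in an integer cube of side $d'=O(d)$, and maps the three directions to the coordinate directions. Restrict the above design for this cube to the image of $V$. Deleting columns preserves (3), so the density $p=0.51/d'$ is admissible. □

## 4 A Design with Two Channels

*Proof of Theorem 1.3.* Number the voxels on each ray of camera $s$ consecutively by a height $h_s(g)\in\{1,\dots,d\}$. Put

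$$\Lambda_\ell=6,\qquad\Lambda_{s-1}=\Lambda_s^{2d+2},\qquad a_s(g)=\big(\Lambda_s^{h_s(g)},\,\Lambda_s^{2h_s(g)}\big).$$

Remove particles from $P$ in rounds $s=1,\dots,\ell$. In round $s$, remove the highest remaining particle from every ray of camera $s$ that still contains one.

*If no particle remains, $P$ is recoverable.* Let $y\in\ker A$ be nonnegative outside $P$. Put $Y=\sum_gy_g^+$, and let $N_s$ be the sum of $y_t^-$ over the particles removed in rounds $1,\dots,s$.

Suppose $t$ is removed in round $s$. On $e_s(t)$ the function

$$\psi(g)=2\Lambda_s^{h_s(g)-h_s(t)}-\Lambda_s^{2(h_s(g)-h_s(t))}$$

is a combination of the two channels, so $\sum_{g\in e_s(t)}y_g\psi(g)=0$. We have $\psi(t)=1$. Below $t$ we have $0<\psi\le2/\Lambda_s$, and above $t$ we have $-\Lambda_s^{2d}\le\psi<0$. Hence

$$y_t^-\le\frac2{\Lambda_s}\sum_{g\text{ below }t}y_g^++\Lambda_s^{2d}\sum_{g\text{ above }t}y_g^- .$$

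All particles above $t$ were removed in earlier rounds. Summing over the rays gives

$$N_s\le2Y/\Lambda_s+(1+\Lambda_s^{2d})N_{s-1}.$$

By induction, $N_s\le3Y/\Lambda_s$. Thus $\sum_gy_g^-=N_\ell\le Y/2$, and $\mathbf 1^\top y>0$ unless $y=0$. This is (3).

*W.h.p. no particle remains.* A particle that survives round $s$ has, for each $s'\le s$, a higher particle on its ray of camera $s'$ that survived round $s'-1$. A survivor of round $\ell$ therefore yields a map into $P_k$ from the binomial tree with $2^\ell$ nodes. The edges of this tree are labelled by cameras. Labels strictly decrease away from the root, the edges from a node to its children have distinct labels, and adjacent nodes have distinct images.

The expected number of injective maps of this kind is at most

$$d^3\,d^{2^\ell-1}(k/d^3)^{2^\ell}=d^2(k/d^2)^{2^\ell}=o(1). \tag{5}$$

If the map is not injective, take two nodes with the same image at minimal distance $m$. The path between them gives a closed polygon through $m$ distinct particles. Its largest label occurs only once, so the corresponding direction lies in the span of the other directions on the path. By general position, at least four directions occur. Three sides with independent directions are determined by the remaining sides, so there are $O(d^3d^{m-3})$ such polygons in $V$. The probability that $P_k$ contains one is $O((k/d^2)^m)=o(1)$. For $\ell=3$ this case cannot occur, and (5) gives the bound $k^8/d^{14}$.

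*Weights close to one.* For the coordinate directions take $h_s(g)=g_s$, and substitute $x_g=\omega_gx'_g$ with $\omega_g=\prod_s\Lambda_s^{-g_s}$. After row operations within each pixel, the channels become $1$ and $1+\varepsilon\Lambda_s^{g_s-d}$, and the cost becomes $\omega$. The measurements determine $\mathbf 1^\top x'$, so this cost may be replaced by $\mathbf 1+\varepsilon\omega$. Dividing column $g$ by $1+\varepsilon\omega_g$ restores the cost $\mathbf 1$. All weights are now within $\varepsilon$ of $1$, and the recoverable sets are unchanged. □

## 5 Blocked Clusters

From now on we assume the hypotheses of Theorem 1.2. We show that the binomial trees of Section 4 obstruct every two-channel design, and that larger trees do the same in the presence of one rich camera.

### 5.1 Normalization and Definitions

There are finitely many separable sets, and each is certified by strict inequalities. They all remain separable after a sufficiently small perturbation of the weights. We may therefore assume that all entries of all $a_s(g)$ are nonzero, and that the vectors on a ray are distinct, and even pairwise non-parallel when $r_s=2$.

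Next, split each ray according to the orthant containing $a_s(g)$, and change the signs of the channels on each part. Separable sets again remain separable, and now **all weights are positive**. In what follows, "ray" refers to these parts. There are still $O(d^2)$ rays, and two voxels still share at most one.

A ray is *long* if it has at least $d/\log d$ voxels. A set of voxels is *long* if all rays meeting it are long. Only $o(n)$ voxels lie on a ray that is not long.

A *profile* assigns to each ray $e$ of camera $s$ a finite nonempty set $W_e\subset\mathbb R^{r_s}$. For $g\in e$ and $u\in\mathbb R^{r_s}$ put

$$v_s(g)=\min_{u'\in W_e}\langle a_s(g),u'\rangle,\qquad f_{s,u}(g)=\langle a_s(g),u\rangle-v_s(g).$$

Given $\eta\in(0,1)$, call $u$ *admissible* for $e$ if $f_{s,u}<0$ at fewer than $\eta|e|$ voxels of $e$. Define

$$\kappa_s(t)=\sup\big(\{0\}\cup\{-f_{s,u}(t):u\text{ admissible for }e_s(t)\}\big)\in[0,\infty].$$

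If $r_s=1$, then $f_{s,u}$ has constant sign on each ray, so $\kappa_s=0$.

A *local solution* for $X\subset V$ is a choice of admissible vectors $u_e$, one for each ray meeting $X$, such that

$$\sum_sf_{s,u_{e_s(t)}}(t)<0\qquad\text{for all }t\in X. \tag{6}$$

We call $X$ *blocked* if it has no local solution.

**Random clusters.** Choose a uniformly random ordering of the two-channel cameras. If there is a rich camera, insert it before each of them and once more at the end. This gives a sequence of *steps*. Put $h=1$ for a two-channel step and $h=H$ for a rich step.

A cluster of stage $0$ with root $t$ is the single node $t$. To generate a cluster of stage $i$ with root $t$, let $s$ be the camera of step $i$. Choose $t_1,\dots,t_h$ independently and uniformly on $e_s(t)$, and join independent clusters of stage $i-1$ with roots $t,t_1,\dots,t_h$.

A *random cluster* is a cluster of the final stage with a uniform root. It has $\sigma$ nodes, which may coincide as voxels. Every node other than the root is uniform on a prescribed ray through its parent. Hence every node is uniform on $V$.

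**Proposition 5.1.** *There are $\eta,p_*>0$, depending only on the channel numbers, such that for large $d$ and every profile a random cluster is long and blocked with probability at least $p_*$.*

We first prove two lemmas about a single ray $e$, dropping the index $s$.

### 5.2 A Ray with Two Channels

Put $C=(r+1)\ell$ and $L=(4C+5)^2+3$.

**Lemma 5.2.** *Let $e$ be a ray with two channels and $\eta|e|>1$. Let $S\subset e$ satisfy $|S|\ge2L^2\eta|e|$. For at least a fraction $1/(2L^2)$ of the pairs $(t,t')\in S^2$, every admissible $u$ satisfies*

$$f_u(t')<C\kappa(t')\ \Longrightarrow\ f_u(t)\ge0. \tag{7}$$

*Proof.* Dividing $a(g)$, $f_u(g)$ and $\kappa(g)$ by the first entry of $a(g)$ does not affect (7). So assume $a(g)=(1,\tau_g)$, and order $e$ by $\tau_g$. Each $f_u$ is then a convex function of $\tau$, and each difference $f_u-f_{u'}$ is affine.

Call two voxels *close* if the closed interval between them contains fewer than $\eta|e|$ voxels. Each voxel is close to itself and to at most $2\eta|e|$ voxels in all. Hence $L$ independent uniform points of $S$ contain no close pair with probability at least $1/2$. It suffices to show that any such points $t_1<\dots<t_L$ contain an ordered pair of distinct points satisfying (7). By convexity,

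$$\text{for admissible }u,\ f_u\text{ is negative at no more than one }t_i. \tag{8}$$

Suppose no pair satisfies (7), and write $\kappa_i=\kappa(t_i)$. For all $i\ne j$ there is then an admissible vector whose function $f_{ij}$ satisfies

$$f_{ij}(t_i)<0,\qquad f_{ij}(t_j)<C\kappa_j .$$

In particular, $\kappa_i>0$.

Let $1<i<L$. If $u$ is admissible and $f_u(t_i)<0$, then $f_u(t_1),f_u(t_L)\ge0$ by (8). This bounds the affine function $\langle a,u\rangle$ from below at $t_i$, so $\kappa_i<\infty$. Choose an admissible vector whose function $f_i$ satisfies $f_i(t_i)\le-\kappa_i/2$.

For $j>i$, the affine function $f_{1j}-f_i$ is negative at $t_1$ and positive at $t_i$, by (8). It is therefore positive at $t_j$. For $j<i$ the same argument applies to $f_{Lj}-f_i$. Consequently,

$$0\le f_i(t_j)<C\kappa_j\qquad(j\ne i). \tag{9}$$

Consider the $L-2$ vectors $(f_i(t_j)/\kappa_j)_{1<j<L}$, for $1<i<L$. They lie in $[-1,C]^{L-2}$ and in an affine space of dimension at most two. Their mutual distances in the maximum norm lie between $1/2$ and $C+1$. Within that affine space, the open balls of radius $1/4$ around them are disjoint and fit into one ball of radius $C+5/4$. Comparing volumes gives $L-2\le(4C+5)^2$, a contradiction. □

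*Remark 5.1.* The derivation of (9) is where two channels differ from three. The difference of two dual functions changes sign at most once along a two-channel ray.

### 5.3 A Ray with Many Channels

**Lemma 5.3.** *Let $e$ be a ray with $r$ channels. Let $S\subset e$ satisfy $|S|\ge(4r+4)\eta|e|$, and let $N:S\to[0,\infty]$. For at least a quarter of the tuples $(t,t_1,\dots,t_H)\in S^{H+1}$, every admissible $u$ satisfies*

$$f_u(t_i)<N(t_i)\text{ for all }i\ \Longrightarrow\ f_u(t)\ge-rN(t). \tag{10}$$

*Proof.* Let $\mathcal U$ be the set of admissible $u$ with $f_u\ge N$ at fewer than $|S|/(4r+4)$ points of $S$. By (T2), for at least half of the tuples $(t_1,\dots,t_H)$ the hypothesis of (10) forces $u\in\mathcal U$. It remains to show that

$$F=\{t\in S:\ f_u(t)<-rN(t)\text{ for some }u\in\mathcal U\}$$

has at most $|S|/2$ elements.

Choose a witness $u_t\in\mathcal U$ for each $t\in F$. Among the witnesses, choose the vertices $u^0,\dots,u^m$, $m\le r$, of a simplex of maximal volume in their affine hull. By Cramer's rule, every witness is an affine combination of these vertices with coefficients in $[-1,1]$.

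Each $u^i$ satisfies $0\le f_{u^i}<N$ at all but $|S|/(2r+2)$ points of $S$. Suppose these inequalities held for all $i$ at some $t\in F$. At most $r$ of the coefficients of $u_t$ are negative, so we would get $f_{u_t}(t)\ge-rN(t)$, contrary to the choice of $u_t$. Thus $|F|\le(r+1)|S|/(2r+2)=|S|/2$. □

### 5.4 Proof of Proposition 5.1

There are an ordering $s_1,\dots,s_\nu$ of the two-channel cameras and a long set $U_0$ of at least $n/(2\,\nu!)$ voxels on which

$$\kappa_{s_1}\ge\dots\ge\kappa_{s_\nu}.$$

A random cluster uses this ordering with probability $1/\nu!$. Assume that it does.

We define functions $\lambda^i_s$ on $U_0$, starting with $\lambda^0_s=\kappa_s$. If step $i$ uses camera $s$, put

$$N=\sum_{s'\ne s}\lambda^{i-1}_{s'},\qquad\lambda^i_s=\begin{cases}0&\text{if }r_s=2,\\ rN&\text{if }s\text{ is rich},\end{cases}$$

and leave the other functions unchanged.

At a two-channel step with camera $s$, the earlier two-channel cameras contribute $0$ to $N$. Each later one contributes at most $\kappa_s$. The rich camera, if present, has just been updated and contributes at most $r\ell\kappa_s$. So $N\le C\kappa_s$ at such a step. After the last step, all the functions vanish.

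Call a cluster of stage $i$ with root $t$ *effective* if it lies in $U_0$ and each of its local solutions satisfies

$$f_{s,u_{e_s(t)}}(t)\ge-\lambda^i_s(t)\qquad\text{for all }s.$$

By (6), an effective cluster of the final stage is blocked. We construct sets $U_i\subset U_0$ with $|U_i|\ge q_in$ such that a cluster of stage $i$ with any given root in $U_i$ is effective with probability at least $p_i$. For $i=0$ take $q_0=1/(2\,\nu!)$ and $p_0=1$.

Let step $i$ use camera $s$, and put $\vartheta=1/(2L^2)$. Consider the rays $e$ of this camera for which $S=e\cap U_{i-1}$ has at least $q_{i-1}|e|/2$ elements. They are long, and together they contain at least $q_{i-1}n/2$ points of $U_{i-1}$.

If $\eta\le q_{i-1}/(4L^2)$ and $d$ is large, Lemma 5.2 or Lemma 5.3 applies to each such $S$. Thus (7), respectively (10), holds for at least a fraction $\vartheta$ of the tuples $(t,t_1,\dots,t_h)\in S^{h+1}$. Let $U_i$ consist of those $t$ for which it holds for at least a fraction $\vartheta/2$ of the tuples $(t_1,\dots,t_h)\in S^h$. These points make up at least a fraction $\vartheta/2$ of each $S$.

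Take such a tuple, and suppose the clusters of stage $i-1$ with roots $t,t_1,\dots,t_h$ are all effective. In any local solution for their union, (6) gives $f_{s,u_e}(t_j)<N(t_j)$ for all $j$. By (7) or (10), $f_{s,u_e}(t)\ge-\lambda^i_s(t)$. The bounds for the other cameras follow from the cluster of stage $i-1$ with root $t$. So the union is effective, and we may take

$$q_i=\vartheta q_{i-1}/4,\qquad p_i=(\vartheta/2)\,(q_{i-1}/2)^h\,p_{i-1}^{h+1}.$$

These constants do not depend on $\eta$. Choose $\eta=\min_iq_i/(4L^2)$, and let $p_*$ be the value of $q_ip_i/\nu!$ at the final stage. □

## 6 From Clusters to the Whole Volume

Fix $\eta$ and $p_*$ from Proposition 5.1. Choose $\beta$ with $\sigma\gamma<\beta<1/(\ell-1)$, and put $K=\lfloor d^{2-\beta}\rfloor$. Let $X_1,\dots,X_K$ be independent random clusters, and let $P'$ be the union of the long ones.

A random cluster meets a given ray with probability at most $\sigma/d^2$. The binomial tail bound and a union bound over the rays give the following.

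**(∗)** *Among at most $2d^2$ independent random clusters, w.h.p. no ray is met by more than $\log d$.*

### 6.1 Finding the Clusters among the Particles

**Lemma 6.1.** *If $k\ge d^{2-\gamma}$, then $P'$ and $P_k$ can be coupled so that $P'\subset P_k$ w.h.p.*

*Proof.* Put $q=d^{-\beta/\sigma}$. Grow $2d^2$ independent random clusters in $\sigma$ rounds, one node per round, with parents before children. In each round a cluster receives its next node with probability $q$, and is abandoned otherwise. The expected number of completed clusters is $2d^{2-\beta}$, so w.h.p. there are at least $K$. They are independent random clusters, and we use the first $K$ as $X_1,\dots,X_K$.

We realize each round by a fresh Poisson process on $V$ with mean $\mu=4\ell q(\log d)^2/d$ per voxel. A cluster whose next node must lie on a long ray $e$ requests the intensity $2q/|e|$ on $e$. In the first round we take $e=V$. If no ray is requested more than $\log d$ times, the requests at each voxel add up to at most $\mu$. Thinning then gives each requesting cluster its own independent Poisson process.

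This process is nonempty with probability $1-\mathrm e^{-2q}\ge q$, and a randomly chosen point of it is uniform on $e$. After further thinning it supplies the next node with probability exactly $q$. For a ray that is not long, or if some ray is requested too often, we use separate randomness. By (∗), the latter happens with probability $o(1)$.

So w.h.p. $P'$ lies in the support of the union of the $\sigma$ Poisson processes. This set is uniform given its size, and its expected size is at most $\sigma\mu n=o(k)$. W.h.p. it can be extended to a uniform $k$-set. □

### 6.2 A Profile from a Small Part of the Certificate

**Proposition 6.2.** *W.h.p., $P'$ is not separable.*

The proof occupies the rest of this section. If $P'$ is separable, fix a certificate $(w,z)$ as in (4), chosen as a function of $P'$. Let $\zeta$ be the smallest entry of $w$, and let $O$ be the set of rays meeting $P'$. For $0\le s\le\ell$ put

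$$V_s=\{g:\ e_{s'}(g)\in O\text{ for all }s'>s\}.$$

Choose $\varepsilon>0$ with $(\ell-1)(\beta+2\varepsilon)<1$, and set

$$\delta=d^{-\varepsilon},\qquad\pi_s=\delta^{\ell-1}(\delta d^{-\beta})^{s-1}.$$

For each $s=1,\dots,\ell$, independently, choose two random sets. The set $O_s$ contains each ray of $O$ independently with probability $\delta$. The set $\Gamma_s$ contains each voxel independently with probability $\pi_s/\delta^{\ell-s}\le1$, and is independent of the clusters.

An *$s$-probe* is a voxel $g\in\Gamma_s$ with $e_{s'}(g)\in O_s$ for all $s'>s$. Each voxel of $V_s$ is an $s$-probe with probability $\pi_s$. Along a ray of camera $s$ these events are independent, because two voxels on it share no other ray.

We build a profile one camera at a time. Once $v_1,\dots,v_{s-1}$ are defined, put

$$\varphi_s(g)=-c_g-z-\sum_{s'<s}v_{s'}(g)-\sum_{s'>s}\langle a_{s'}(g),w_{e_{s'}(g)}\rangle.$$

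For each ray $e$ of camera $s$ let

$$Q_e=\{u\ge\zeta\mathbf 1:\ \langle a_s(g),u\rangle\ge\varphi_s(g)\text{ for all }s\text{-probes }g\in e\}.$$

This polyhedron is nonempty because the weights are positive.

Let $\Theta_e$ be a set given by (T1) for $\{a_s(g):g\in e\}$, fixed in advance. Its elements are positive vectors. For each $\theta\in\Theta_e$ choose a vertex of $Q_e$ minimizing $\langle\theta,\cdot\rangle$, breaking ties by a fixed order of the bases. Let $W_e$ be the set of these vertices. This defines $v_s$.

**Lemma 6.3.** *Every $u\in Q_e$ is admissible for $e$.*

*Proof.* The set $\{a:\langle a,u\rangle<\langle a,u'\rangle\text{ for all }u'\in W_e\}$ is convex. It misses $\Theta_e$ by the choice of $W_e$. So it contains fewer than $\eta|e|$ of the vectors $a_s(g)$, $g\in e$. □

For $s\ge1$ put $M_s(g)=v_s(g)-\varphi_s(g)$. With $M_0$ from (4), we then have

$$M_{s-1}(g)=\langle a_s(g),w_{e_s(g)}\rangle-\varphi_s(g).$$

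Let $B_s=\{g\in V_s:M_s(g)<0\}$. In particular,

$$B_0=P',\qquad B_\ell=\Big\{g\in V:\ c_g+z+\sum_sv_s(g)<0\Big\}.$$

Call a ray $e\in O$ *bad* if $w_e\notin Q_e$. Put $D=Kd^{-\varepsilon/2}$.

**Lemma 6.4.** *Conditionally on any clusters for which $P'$ is separable, w.h.p. $|B_\ell|\le n/\log d$, there are at most $D$ bad rays, and $\sum_s|O_s|\le D$.*

*Proof.* Condition also on the random sets with indices below $s$. This fixes $\varphi_s$ and $B_{s-1}$.

For a ray $e$ of camera $s$, consider the sets

$$\{g\in e\cap V_s:\ \langle a_s(g),u\rangle<\varphi_s(g)\},\qquad u\in\mathbb R^{r_s}.$$

By (T3) there are at most $(2d+1)^r$ of them. One with at least $(r+6)\log d/\pi_s$ elements contains no $s$-probe with probability at most $d^{-r-6}$. The set $B_s\cap e$ is the union of the $O(1)$ sets belonging to $u\in W_e$, and these contain no $s$-probe. A union bound over sets and rays gives

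$$\mathbb E|B_s|=O(d^2\log d/\pi_s). \tag{11}$$

Since $1/\pi_\ell=d^{(\ell-1)(\beta+2\varepsilon)}$, Markov's inequality proves the first claim.

A bad ray of camera $s$ contains an $s$-probe $g$ with $M_{s-1}(g)<0$. This probe lies in $V_{s-1}$, hence in $B_{s-1}$. So the expected number of bad rays of camera $s$ is at most $\pi_s\mathbb E|B_{s-1}|$. For $s=1$ this is at most $\delta\sigma K$, and for $s\ge2$ it is $O(\delta K\log d)$ by (11). Finally, $\mathbb E\sum_s|O_s|=O(\delta K)$. Markov's inequality proves the other two claims. □

### 6.3 Counting the Profiles

The profile depends on the clusters, so Proposition 5.1 cannot be applied to them directly. We now show that the dependence is weak.

Fix the sets $\Gamma_s$. A *fingerprint* consists of arbitrary sets of rays $O_1,\dots,O_\ell$ of total size at most $D$, together with a real vector $\xi$ that lists $z$, $\zeta$ and the $w_e$ for $e\in\bigcup_sO_s$. The construction of Section 6.2 evaluates $\varphi_s$ only at probes. Hence every fingerprint determines a profile and a set $B_\ell$. Let $\mathcal B$ be the set of clusters that are long, blocked for this profile, and disjoint from $B_\ell$.

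**Lemma 6.5.** *The fingerprints give rise to at most $d^{O(D)}$ different sets $\mathcal B$.*

*Proof.* There are $d^{O(D)}$ choices of the sets $O_s$. Fix one, so that $\xi$ ranges over a space of dimension $O(D)$.

Suppose this space is divided into $d^{O(D)}$ cells, on each of which all $v_{s'}(g)$ with $s'<s$ are affine in $\xi$. On one cell, the constraints defining $Q_e$ for camera $s$ have fixed normals and affine right-hand sides. Each of the $d^{O(1)}$ basic solutions is therefore affine in $\xi$. The signs of $d^{O(1)}$ affine functions decide which basic solutions are feasible, which are selected for $W_e$, and which attains the minimum in each $v_s(g)$. By (T3), refining by these signs leaves $d^{O(D)}$ cells. After $\ell$ refinements, all $v_s(g)$ are affine on each cell.

Fix such a cell and a cluster. Whether a family $(u_e)$ is a local solution is decided by the signs of $d^{O(1)}$ affine functions of $((u_e),\xi)$. The family $(u_e)$ has $O(1)$ coordinates, and we eliminate them one by one.

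Consider $m$ affine functions as one coordinate varies. The set of their sign vectors is determined by the order of their zeros in that coordinate, together with the signs of the functions that do not involve it. Thus it is determined by the signs of at most $m^2$ affine functions of the remaining variables. After $O(1)$ eliminations, the existence of a local solution is decided by the signs of $d^{O(1)}$ affine functions of $\xi$.

There are $d^{O(1)}$ clusters, and $B_\ell$ is decided by $n$ further signs. One more application of (T3) completes the proof. □

*Proof of Proposition 6.2.* The sets $\Gamma_s$ are independent of $X_1,\dots,X_K$. Consider a set $\mathcal B$ from Lemma 6.5 that contains a random cluster with probability at least $p_*/2$. By Chernoff's inequality, it contains fewer than $p_*K/4$ of the $X_i$ with probability at most $\exp(-p_*K/16)$. Since $D\log d=o(K)$, w.h.p. this happens for no such $\mathcal B$.

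Assume this event, the event in (∗), that $P'$ is separable, and the conclusions of Lemma 6.4. It suffices to derive a contradiction.

Let $\mathcal B$ belong to the actual fingerprint. By Proposition 5.1, it contains an independent random cluster with probability at least $p_*-\sigma/\log d\ge p_*/2$. Hence at least $p_*K/4$ of the $X_i$ lie in $\mathcal B$.

Such an $X_i$ is contained in $P'$ and misses $B_\ell$. Therefore every $t\in X_i$ satisfies

$$\sum_sf_{s,w_{e_s(t)}}(t)=M_0(t)-M_\ell(t)<0.$$

As $X_i$ is blocked, $w_e$ is not admissible for some ray $e$ meeting $X_i$. This ray is bad by Lemma 6.3. But at most $D\log d=o(K)$ of the clusters meet a bad ray, a contradiction. □

*Proof of Theorem 1.2.* Use the coupling of Lemma 6.1. Suppose that $P'\subset P_k$ and that $P_k$ is recoverable for the original design. Then $P'$ is recoverable by (3), and separable by Lemma 2.1. It remains separable after the normalization of Section 5.1. By Proposition 6.2, this has probability $o(1)$. All estimates were uniform in $A$, $c$ and $k$. □

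## 7 Conclusion and Further Work

For a fixed set of lattice cameras in general position, the design question arising from [10] has a simple answer. Weights that let the linear program (2) work at a constant particle density exist exactly when two cameras have three or more channels, and then an arbitrarily small perturbation suffices. Otherwise the attainable density decays like a power of $d$, whatever the weights and the cost.

The results concern exact data and the decoder (2). The design of Section 4 needs very high precision, and we make no claim about its stability. Theorem 1.2 is asymptotic, and it does not exclude better performance by nonconvex decoders. The exact value of $\alpha(2,2,2)\in[7/4,31/16]$ remains open.
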